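# The critical weighting exponent for quadratic-cost MPC without terminal constraints on plants with a controllable homogeneous approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies Model Predictive Control (MPC) without terminal cost or constraint, in which a positive definite quadratic stage cost is multiplied by $t^m$, where $t$ is the prediction time. The plant is smooth and control-affine, and has a small-time locally controllable homogeneous approximation of depth $r$. The depth is the controllability index if the linearization is controllable, and the degree of nonholonomy if the plant is driftless. With measurable inputs, every $m>2r-1$ makes the origin locally asymptotically stable, for every horizon and every choice of update instants. This threshold is sharp over the class for each integer $r\ge2$. For large $m$, the region of attraction contains any given compact set that can be steered to the origin in a given time shorter than the horizon. With inputs held on $N$ steps and $N/m$ large, the state converges to a ball of radius $O(m/N)$, and to the origin if the linearization is controllable.

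## 1 Introduction

The classical stability proofs for nonlinear MPC rely on a terminal equality constraint [9], or on a terminal set with a matching penalty [14]. Both can be removed when the horizon is long enough and the optimal cost is bounded by a multiple of the stage cost [5, 10, 16].

For quadratic costs, this bound can fail when the linearization is not controllable. Müller and Worthmann [15] showed that no horizon then stabilizes the nonholonomic robot; see also [18]. The established remedy is to abandon the quadratic cost. Coron, Grüne and Worthmann [3] build a non-quadratic cost from a homogeneous approximation of the plant. Krendelsberger et al. [11] recently made this design systematic for nonholonomic systems, using privileged coordinates. Both results give local stability for a sufficiently long horizon, chosen after the update period.

A different line of work changes the weight of the stage cost along the horizon. Exponential weights were used in [17, 22], and in [21] for time-optimal motions. Alamir [1] introduced the weights $(i/N)^m$ and proved that an $N$-step reachability horizon is stabilizing for large $m$. That proof assumes that the stage cost is a local control-Lyapunov function, which is a strong requirement for underactuated plants. It also needs $(1-1/N)^m$ to be small, so the exponent grows with $N$.

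This note shows that the weights of [1] remove the obstruction of [15], and determines how large the exponent must be. For plants with a controllable homogeneous approximation of depth $r$ and measurable inputs, every positive definite quadratic cost is locally stabilizing at every horizon once $m>2r-1$. For instance, $m=4$ works for the unicycle and $m=6$ for the kinematic car. The controller uses no special coordinates, and the estimates are uniform in the update period. Raising $m$ recovers the large region of attraction sought in [1], with no Lyapunov assumption on the cost and with an exponent independent of $N$.

The threshold comes from a scaling. A displacement of size $\sigma^r$ in the hardest direction can be removed in time $\sigma$ at a weighted cost of order $\sigma^{m+1}$, whereas leaving it costs $\sigma^{2r}$. For linear systems, the same number $2r-1$ governs the energy of fast controls [19]. The main work is to show that a fixed fraction of the optimal cost is spent early in the horizon, where shifting the plan reduces it quickly.

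Section 2 formulates the problem and Section 3 gives the assumptions. Section 4 proves the stability theorem and its sharpness.

Three restrictions should be noted. Global minimizers are used. Plants that are stabilizable but not locally controllable, some of which are covered by [3], are excluded. Finally, with a zero-order hold and an uncontrollable linearization, only practical stability is obtained; Theorem 2 shows that asymptotic stability can then fail.

## 2 Problem statement

Consider the plant
$$\dot x=f(x,u)=f_0(x)+\sum_{j=1}^{n_u}u_jf_j(x),\qquad x\in\mathbb X,\quad u\in\mathbb U, \tag{1}$$
with $C^\infty$ vector fields on $\mathbb R^n$ and $f_0(0)=0$. The set $\mathbb U$ is compact and convex, $\mathbb X$ is closed, and both contain the origin in their interior. Either $\mathbb X$ is compact or (1) is forward complete. In both cases, admissible trajectories from a compact set are uniformly bounded on bounded time intervals [13].

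Fix a horizon $T>0$ and a stage cost $\ell(x,u)=x^TQx+u^TRu$ with $Q,R$ positive definite. Two formulations are treated together.

- For $h=0$, input profiles are measurable, and $\lceil t\rceil:=t$.
- For $h=T/N$, input profiles are constant on the cells $((i-1)h,ih]$, and $\lceil t\rceil$ is the smallest multiple of $h$ not below $t$.

A time with $t=\lceil t\rceil$ is a *grid time*. A profile $\mathbf u$ is *admissible* if it and its trajectory satisfy the constraints on $[0,T]$. For a real $m\ge0$, its cost is
$$J_m(\mathbf u|x)=\int_0^T\lceil t\rceil^m\,\bar\ell(t)\,dt,\qquad \bar\ell(t):=\ell\big(x^{\mathbf u}(\lceil t\rceil),\mathbf u(t)\big). \tag{2}$$
For $h>0$, this is a constant multiple of $\sum_{i=1}^N(i/N)^m\ell(x_i,u_i)$. It is the cost of [1], with the last applied input appended to the state.

Let $V(x)$ be the infimum of (2) over admissible profiles, with $V(x)=\infty$ if there are none. A finite infimum is attained, by weak compactness and convexity in $u$.

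At each update instant, the controller applies any minimizer for a duration $\delta\in(0,T]$, which is a grid time. The durations may vary, provided that their sum diverges. Stability always refers to the state.

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $w_+=\max\{w,0\}$. An optimal trajectory from $x$ is written $x^*(\cdot)$. A system is *small-time locally controllable* (STLC) if, for every $\eta>0$, the states reachable from $0$ within time $\eta$ with inputs in $\mathbb U$ form a neighborhood of $0$.

## 3 The required assumptions

The main assumption concerns the plant only.

**Assumption 1.** *There are smooth coordinates $z$ centered at the origin and numbers $s\ge0$, $k_1,\dots,k_n\ge1$ with the following properties. Give $z_j$ the weight $s+k_j$ and each input the weight $s$. Every monomial in the Taylor series of $\dot z_i$ has weight at least $s+k_i-1$. The polynomial system $\dot y=F^0(y,v)$ formed by the monomials of exactly this weight is STLC.*

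The number $r:=\max_ik_i$ is called the *depth*. The second assumption is needed only for exact convergence when $h>0$.

**Assumption 2.** *The linearization at the origin is controllable, with controllability index $\nu$.*

Assumption 1 holds in the following standard situations.

1. *Controllable linearization, with $r=\nu$.* Use the staircase coordinates $z=(z^1,\dots,z^\nu)$, give block $z^k$ the level $k$, and take $s=\nu$. Then $F^0$ is the controllable chain $\dot y^1=B_1v$, $\dot y^k=A_{k,k-1}y^{k-1}$, whose blocks are surjective. Under Assumption 2, these data are always used.

2. *Driftless plants that are bracket generating at $0$, with $r$ the degree of nonholonomy there.* Take $s=0$ and privileged coordinates with their weights $k_i$. The nilpotent approximation $F^0$ is bracket generating [8], hence STLC by Chow's theorem.

3. *Their dynamic extensions $\dot q=G(q)w$, $\dot w=D(q)u$ with $D(0)$ invertible, with $r$ twice that degree.* Take $s=0$, give $w$ the level $1$, and double the weights of the privileged coordinates. The approximation is STLC because it can move from rest to rest along each approximating vector field and then accelerate.

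4. *Plants satisfying Sussmann's condition [20].* Give $f_0$ the weight $1$ and the other fields a rational weight $1+s$. Suppose that the brackets span $\mathbb R^n$ at $0$. Suppose also that each bracket containing $f_0$ an odd number of times, and every other field an even number of times, is at $0$ a combination of brackets of smaller weight. In coordinates adapted to this filtration [2, 7], the weight condition holds, $F^0$ satisfies the rank condition, and its brackets of that type vanish at $0$. Hence $F^0$ is STLC by [20].

## 4 Main results

Let Assumption 1 hold. Fix $p>2r-1$ and $T_1\in(0,T)$, and put
$$\gamma=\frac{p+1-2r}{4},\qquad T_2=\frac{T_1+T}{2}.$$
Until Theorem 2, $m\ge p$. The positive constants $c,C$ may change from line to line. They depend only on the plant, the constraints, $Q,R,T,T_1$ and $p$, and never on $m$, $h$ or $\delta$.

A *scale* is a pair $(\sigma,a)$ with $0<\sigma\le1$ and $a=\sigma^s$. Under Assumption 2, every $a\in(0,\sigma^\nu]$ is allowed. The scale is *$\varepsilon$-fine* if
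$$\sigma\le\varepsilon,\qquad h\le\varepsilon\sigma,\qquad m\sigma\le T_1 .$$
Its *budget* is $B:=(m\sigma)^m\sigma a^2$.

Set $z_i=a\sigma^{k_i}y_i$ and $u=av$, and measure time in units of $\sigma$. The plant becomes $y'=F(y,v)$. By Taylor's formula, $F\to F^0$ in $C^1$ on compact sets as $\sigma\to0$. Under Assumption 2 this is uniform in $a$, since the nonlinear terms are $O(a\sigma^{2-\nu})$.

The derivative $\partial F_i(y,0)/\partial y_j$ is therefore bounded on $|y|\le1$. By the chain rule it is also $O(\sigma^{1+k_j-k_i})$. Since $F$ is affine in $v$ and $F(0,0)=0$, for small $\sigma$ one has
$$|F_i(y,v)|\le C\Big(|v|+\sum_j\sigma^{(1+k_j-k_i)_+}|y_j|\Big),\qquad |y|\le1,\ v\in\mathbb R^{n_u}. \tag{3}$$

The first lemma is a version of the normal self-reachability argument [4].

**Lemma 1.** *For each $\eta\in(0,1/2]$ there is $b\in(0,1)$ such that the following holds for small $\varepsilon$. At every $\varepsilon$-fine scale, each state with $|y|\le b$ can be steered to the origin at a grid time not exceeding $\eta\sigma$, with $|y|\le1$ and $v\in\mathbb U$ throughout.*

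*Proof.* Choose $\eta'\le\eta$ so that all trajectories of $\pm F^0$ from $0$ with inputs in $\mathbb U$ stay in $|y|\le1/2$ up to time $\eta'$.

Being analytic and STLC, $F^0$ satisfies the Lie algebra rank condition at $0$. Krener's theorem [12], applied to $-F^0$, gives $n$ constant inputs and arbitrarily small positive durations $\bar\omega\in\mathbb R^n$ with the following property. The state $\bar y(\omega)$ that these inputs steer to $0$ with durations $\omega$ has an invertible Jacobian at $\bar\omega$. For small $\bar\omega$, STLC gives an input $\bar v$ steering $0$ to $\bar y(\bar\omega)$ within time $\eta'/4$.

Let $v_\omega$ consist of $\bar v$, then the $n$ constant inputs, then zero. For $\omega$ near $\bar\omega$ it is supported in $[0,\eta'/2]$. Let $\Phi(\omega)$ be the initial state that $v_\omega$ steers to $0$. Then $\Phi(\bar\omega)=0$ and $D\Phi(\bar\omega)$ is invertible.

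Now replace $F^0$ by $F$ and, if $h>0$, replace $v_\omega$ by its cell averages. The averages lie in $\mathbb U$ and depend continuously on $\omega$. As $h/\sigma\to0$ they converge to $v_\omega$ in $L^1$, uniformly on a small closed ball around $\bar\omega$. The modified map $\Phi$ is thus continuous, and it converges uniformly on that ball as $\varepsilon\to0$, as do the trajectories. By Brouwer's theorem, its image contains a fixed ball $|y|\le b$. $\square$

This maneuver satisfies the constraints for small $\varepsilon$, and along it $\ell\le C_1a^2$ with $C_1$ independent of $\eta$. Fix $\eta$ with $eC_1\eta\le1/4$, and the corresponding $b$. If the maneuver starts at a grid time $t'\le T-\sigma/2$ and is followed by $u=0$, its contribution to (2) is at most
$$\frac1{4e}\,a^2\sigma\,(t'+\sigma/2)^m. \tag{4}$$

The second lemma is a nonlinear Hardy-type inequality. It is where $p>2r-1$ is used.

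**Lemma 2.** *Let $\varepsilon$ be small, let the scale be $\varepsilon$-fine, and let an admissible profile have cost at most $B$. Write $t=\sigma(m+\vartheta)$ with $0\le\vartheta\le\Theta:=T/\sigma-m$. Then $|x(t)|\le C\sigma$ on $[T_2,T]$, and*
$$\int_0^\Theta(1+\vartheta)^p|v|^2d\vartheta\le C. \tag{5}$$
*Moreover, whenever $E(\vartheta)<1$,*
$$|y(\vartheta)|\le E(\vartheta):=C\Big(\sigma^\gamma+\int_\vartheta^\Theta(1+\vartheta')^{r-1+\gamma}|v(\vartheta')|\,d\vartheta'\Big). \tag{6}$$

*Proof.* Since $m\ge p>1$,
$$\lceil t\rceil^m\ge(m\sigma)^m(1+\vartheta/m)^m\ge(m\sigma)^m(1+\vartheta/p)^p\ge(m\sigma)^mp^{-p}(1+\vartheta)^p .$$
Hence $\int_0^\Theta(1+\vartheta)^p\,\bar\ell\,d\vartheta\le p^pa^2$, which gives (5).

*Late times.* Let $d\le\min\{1/2,\,T-T_2\}$ be a positive constant, fixed below, and let $\varepsilon\le d$. The interval $I=[m\sigma+d,T]$ contains $[T_2,T]$. On $I$ one has $1+\vartheta\ge d/\sigma$, so
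$$\int_I\bar\ell\,dt\le C\sigma^{p+1}a^2=C(a\sigma^{r+2\gamma})^2 .$$
Thus $\int_I|u|\,dt\le Ca\sigma^{r+2\gamma}$, and $|x|$ obeys the same bound at some point of $I$. Near $x=0$ one has $|f(x,u)|\le C(|x|+|u|)$. Gronwall's inequality in both time directions gives $|x|\le Ca\sigma^{r+2\gamma}$ on all of $I$. This proves the bound on $[T_2,T]$, and also
$$|y_i(\vartheta)|\le C\sigma^{r-k_i+2\gamma}\qquad(\vartheta\ge d/\sigma). \tag{7}$$
So (6) holds for these $\vartheta$.

*Early times.* For $\vartheta\le d/\sigma$ and $\kappa\in(0,1)$, define
$$Z_i=\kappa^{k_i}(1+\vartheta)^{r-k_i}|y_i|,\qquad Z=\sum_iZ_i.$$
The factors $(1+\vartheta)^{r-k_i}$ are nondecreasing. So, while $|y|\le1$, (3) gives almost everywhere
$$-Z'\le C(1+\vartheta)^{r-1}|v|+\frac{C}{1+\vartheta}\sum_{i,j}\kappa^{k_i-k_j}\big[\sigma(1+\vartheta)\big]^{(1+k_j-k_i)_+}Z_j ,$$
where $C$ does not depend on $\kappa$ or $d$.

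Here $\sigma(1+\vartheta)\le2d\le1$. The coefficient of $Z_j$ in the sum is therefore at most $\kappa^{k_i-k_j}$ if $k_i>k_j$, and at most $2d\kappa^{1-r}$ otherwise. Choose first $\kappa$ and then $d$ so small that the last term is at most $\gamma Z/(1+\vartheta)$. Then
$$-\big[(1+\vartheta)^\gamma Z\big]'\le C(1+\vartheta)^{r-1+\gamma}|v| .$$

At $\vartheta=d/\sigma$, (7) gives $(1+\vartheta)^\gamma Z\le C\sigma^\gamma$. Integrating backward and using $|y|\le\kappa^{-r}Z$ yields (6) for as long as $|y|\le1$. Since $E$ is nonincreasing, the backward trajectory cannot reach $|y|=1$ while $E<1$. $\square$

**Lemma 3.** *There are $\varepsilon,c>0$ such that, at every $\varepsilon$-fine scale, $V(x)\le B$ implies*
$$V(x^*(\delta))\le B\exp\big(-c\min\{\delta/\sigma,\,m\}\big)$$
*for every optimal trajectory and every grid time $\delta\in(0,T]$.*

*Proof.* Write $V=V(x)$ and $V^+=V(x^*(\delta))$.

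*Step 1: either the budget is slack or a fixed part of it is spent early.* Since $2(r-1+\gamma)-p=-1-2\gamma$, the Cauchy–Schwarz inequality and (5) give $E(K)\le C(\sigma^\gamma+(1+K)^{-\gamma})$. Fix $K\ge1$ and take $\varepsilon$ small, so that $E(K)\le b/2$ and $(K+1)\varepsilon\le T_2-T_1$. Put $t_1=\lceil(m+K)\sigma\rceil$. Then
$$t_1+\sigma/2\le(m+K+1)\sigma\le T_2,\qquad |y|\le b\ \text{ at all times in }[t_1,T]. \tag{8}$$

Let $H$ be the part of the optimal cost incurred on $[0,t_1]$. Then $\int_0^K|v|^2d\vartheta\le CH/B$, so $E(0)\le b/2+C(H/B)^{1/2}$. There is thus a constant $c_0\in(0,1/4]$ such that $H\le c_0B$ implies $|y|\le b$ at the time $t'=\lceil m\sigma\rceil$.

In that case, follow the optimal profile until $t'$ and then apply Lemma 1. Since $t'+\sigma/2\le(m+1)\sigma$, (4) shows that the total cost is at most $H+B/4\le B/2$. Therefore
$$H>c_0B\quad\text{or}\quad V\le B/2. \tag{9}$$

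*Step 2: long update periods.* Put
$$\lambda=\frac{(t_1-\delta)_++\sigma/2}{m\sigma}.$$
If $\delta\ge t_1$, then Lemma 1 applies at $x^*(\delta)$ by (8), and (4) gives $V^+\le\lambda^mB\le2^{-m}B$.

If $\delta<t_1$, follow the rest of the optimal profile up to the original time $t_1$, and then apply Lemma 1. The shift multiplies each weight on $[\delta,t_1]$ by at most $(1-\delta/t_1)^m\le\lambda^m$. With (4), this gives
$$V^+\le2\lambda^mB. \tag{10}$$
Here $\lambda\le1+(K+1-\delta/\sigma)/m$, so $V^+\le e^{K+2-\delta/\sigma}B$. This is at most $e^{-\delta/(2\sigma)}B$ when $\delta\ge K'\sigma$, where $K':=2K+4$.

*Step 3: short update periods.* It remains to treat $\delta<\min\{t_1,K'\sigma\}$. Use the shifted optimal profile followed by $u=0$. This is admissible for small $\varepsilon$, because $|x^*(T)|\le C\sigma$. Put
$$\alpha=(1-\delta/T)^m,\qquad\alpha_1=(1-\delta/t_1)^m,\qquad q(x)=x^TQx,\qquad q_T=q(x^*(T)).$$
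The shifted part costs at most $\alpha_1H+\alpha(V-H)$.

On the appended part, $q\le e^{C\delta}q_T$. There one also has $\lceil t\rceil^m\le e^{2\varepsilon}t^m$, since $mh\le\varepsilon T$ and $\delta\le T/2$. Moreover,
$$\int_{T-\delta}^Tt^mdt=\frac{T^{m+1}}{m+1}\big(1-\alpha^{1+1/m}\big)\le\frac{T^{m+1}}m(1-\alpha).$$
So the appended part costs at most $(1+C\varepsilon)(1-\alpha)\,T^{m+1}q_T/m$.

To bound $q_T$, recall that $x^*$ is close to $0$ on $[T_2,T]$. Gronwall's inequality within a cell gives $|x^*(t)|^2\le C\bar\ell(t)$, and hence $\frac d{dt}q(x^*(t))\le C\bar\ell(t)$. It follows that
$$q_T\le\bar\ell(t)+C\int_t^T\bar\ell(t')\,dt'\qquad(T_2\le t\le T).$$
Multiply by $t^m$, integrate over $[T_2,T]$, and exchange the order of integration. Since $t_1\le T_2$,
$$\frac{T^{m+1}-T_2^{m+1}}{m+1}\,q_T\le\Big(1+\frac Cm\Big)(V-H).$$
As $T_2<T$ is fixed, this implies $T^{m+1}q_T/m\le(1+C/m)(V-H)$.

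Adding the two parts gives
$$V^+\le V-(1-\alpha_1)H+C(\varepsilon+1/m)(1-\alpha)B .$$
Now $1-\alpha\le m\delta/T$, $m\sigma\le T$ and $\sigma\le\varepsilon$, so the last term is at most $C\varepsilon(\delta/\sigma)B$. Also $t_1\le(K+2)m\sigma$ and $\delta/\sigma\le K'$, so
$$1-\alpha_1\ge1-e^{-m\delta/t_1}\ge c_1\delta/\sigma$$
for a constant $c_1>0$.

In the first case of (9), $V-(1-\alpha_1)H\le B(1-c_0c_1\delta/\sigma)$. In the second, $V\le B/2\le B(1-\delta/(2K'\sigma))$. In both cases, $V^+\le B(1-c\,\delta/\sigma)$ once $\varepsilon$ is small. $\square$

Fix $\varepsilon\in(0,1)$ as in Lemma 3 and define
$$\rho(x):=\big(m^{1+2s}V(x)\big)^{1/(m+1+2s)},\qquad\Omega_m:=\big\{x:\rho(x)\le\min\{T_1,\varepsilon m\}\big\}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $p>2r-1$ and $0<T_1<T$. There are $c,C,N_0>0$ such that the following holds for all $m\ge p$, for $h=0$ or $N\ge N_0m$, and for all choices of update instants and minimizers.*

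*(i) From $x(0)\in\Omega_m$, the optimization problem is feasible at every update, and*
$$\min\{|x(t)|,1\}\le C\max\big\{e^{-ct}\rho(x(0)),\ mh\big\}\qquad(t\ge0). \tag{11}$$

*(ii) $\rho(x)\to0$ as $x\to0$. In particular, for $h=0$ the origin is asymptotically stable and attracts its neighborhood $\Omega_m$.*

*(iii) If $h>0$ and Assumption 2 holds, the origin is locally exponentially stable and attracts $\Omega_m$.*

*(iv) For each compact set $\mathbb K$ and each $\tau\in(0,T_1)$ there is $m_0$, independent of $h$ and of the update instants, with the following property. For $m\ge m_0$, the set $\Omega_m$ contains every state of $\mathbb K$ that an admissible profile steers to the origin at a grid time not exceeding $\tau$.*

*Proof.* (i) Take $N_0\ge T/(\varepsilon\min\{T_1,\varepsilon\})$ and put $\rho_h=\max\{\rho,\,mh/\varepsilon\}$. Then $\rho_h\le\min\{T_1,\varepsilon m\}$ on $\Omega_m$.

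Let $x\in\Omega_m$. If $\rho_h(x)=0$, then $x=0$ and the state stays there. Otherwise the scale $\sigma=\rho_h(x)/m$, $a=\sigma^s$ is $\varepsilon$-fine. Its budget is $B=\rho_h(x)^{m+1+2s}/m^{1+2s}\ge V(x)$. Lemma 3 gives
$$\rho(x^*(\delta))\le\rho_h(x)\exp\Big(-\frac{cm}{m+1+2s}\min\Big\{\frac{\delta}{\rho_h(x)},1\Big\}\Big)\le e^{-c'\delta}\rho_h(x),$$
where $c'=c/((2+2s)T)$. Hence $\Omega_m$ is invariant at grid times, and feasibility is preserved. By induction, at all grid times,
$$\rho_h(x(t))\le\max\{e^{-c't}\rho(x(0)),\,mh/\varepsilon\}. \tag{12}$$

By (8), an optimal trajectory from $x$ is within $C\sigma\le C\rho_h(x)$ of the origin at the time $t_1\le(K+2)\rho_h(x)$. The speed of the plant is bounded near the origin, so $\min\{|x|,1\}\le C\rho_h(x)$. Together with (12), this proves (11) at grid times. The same speed bound extends it to the times in between.

(ii) For small $|x|$, the profile $u=0$ is admissible and gives $V(x)\le CT^{m+1}|x|^2$. The rest follows from (11).

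(iii) By (12), the state enters the set $\{\rho\le mh/\varepsilon\}$ in finite time and stays there at all later updates. Put $\sigma=h/\varepsilon$. For $x\ne0$ in this set, choose $a\in(0,\sigma^\nu]$ with $B=V(x)$. This scale is allowed under Assumption 2 and is $\varepsilon$-fine. Since $\delta\ge h$, Lemma 3 gives $V(x^*(\delta))\le e^{-c\varepsilon}V(x)$.

Each cell has weight at least $h^{m+1}$ in (2). So Gronwall's inequality on each cell gives $|x^*(t)|^2\le C'V(x)$ on $[0,T]$ when $V(x)$ is small, with $C'$ depending on $m$ and $h$. Together with the upper bound in (ii), this proves the claim.

(iv) Along these steering trajectories, $\ell$ is bounded by a constant $M$ independent of $h$. Continuing with $u=0$ gives $V(x)\le M\tau^{m+1}$, and hence
$$\rho(x)\le\tau\big(m^{1+2s}M\tau^{-2s}\big)^{1/(m+1+2s)}=\tau+O(m^{-1}\log m). \tag{13}$$
This is below $\min\{T_1,\varepsilon m\}$ for large $m$. $\square$

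Taking $p=m$ covers every exponent above $2r-1$, and taking $T_1$ close to $T$ covers every $\tau<T$. The next result shows that the restrictions on $m$ and $h$ cannot be dropped.

**Theorem 2.** *For an integer $r\ge2$, consider*
$$\dot x_1=u_1,\qquad\dot x_2=x_2+x_1^{r-1}u_2,$$
*with $\mathbb U=[-1,1]^2$, $\mathbb X=\mathbb R^2$, $Q=R=I$, and a constant update period $\delta$. This plant satisfies Assumption 1 with depth $r$. The origin of the closed loop is unstable in each of the following cases:*

*(a) $h=0$ and $0\le m<2r-1$, for every $T$ and $\delta$;*

*(b) $h=0$, $m=2r-1$ and $\delta=T/2$, for every sufficiently small $T$;*

*(c) $h>0$, for every $m$, $T$ and $\delta$.*

*Proof.* Take $s=0$, $k_1=1$ and $k_2=r$. The approximation $\dot y_1=v_1$, $\dot y_2=y_1^{r-1}v_2$ is driftless and bracket generating, so Assumption 1 holds.

In this proof, constants may depend on $m,T,\delta,h$ unless stated otherwise. Write the initial state as $(\xi,\zeta)$ with $\zeta>0$. Then
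$$x_2(t)=e^t(\zeta+D(t)),\qquad|D(t)|\le\Big(|\xi|+\int_0^T|u|\,dt\Big)^r. \tag{14}$$

Let $p>1$ and $p\ge m$, and consider a profile of cost $J$. Split $\int_0^T|u|\,dt$ at the time $J^{1/(p+1)}$. Use the input bound on the first part and the Cauchy–Schwarz inequality on the second. This gives $\int_0^T|u|\,dt\le CJ^{1/(p+1)}$, so along optimal trajectories
$$|D|\le C\big(|\xi|^r+V^{r/(p+1)}\big). \tag{15}$$
If $p=m$, this constant does not depend on $T$.

(a) Choose $p$ with $\max\{m,1\}<p<2r-1$, and let $|\xi|\le\zeta\to0$. The profile $u=0$ gives $V\le C\zeta^2$. So (15) gives $D=o(\zeta)$ uniformly, and $x_2(\delta)=e^\delta\zeta(1+o(1))$.

Compare the optimal profile with the one that has $u_2=0$ and clips $x_1(t)$ to $[-\zeta,\zeta]$. With $w=(|x_1|-\zeta)_+$, optimality implies
$$\int_0^Tt^m(w^2+\dot w^2)\,dt\le\int_0^Tt^m\big(e^{2t}\zeta^2-x_2^2\big)\,dt=o(\zeta^2).$$
Restricting to $[\delta/2,\delta]$ gives $w(\delta)=o(\zeta)$. Hence $|x_1(\delta)|\le x_2(\delta)$ and $x_2(\delta)\ge e^{\delta/2}\zeta$ for small $\zeta$. The state therefore stays in the cone $|x_1|\le x_2$ at the updates, and grows geometrically until it leaves a fixed neighborhood of the origin.

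(b) Let $T\le1$ and $|\xi|\le M\zeta$. Here the constants $C$ depend only on $r$. Driving $x_1$ to zero at full speed with $u_2=0$ costs at most $C(|\xi|^{2r}+T^{2r}\zeta^2)$. So $V\le CT^{2r}\zeta^2$ once $\zeta$ is small in terms of $M$ and $T$. It follows that
$$x_1(\delta)^2\le C\delta^{-1}\int_{\delta/2}^{\delta}(x_1^2+u_1^2)\,dt\le CT^{-2r}V\le C\zeta^2 .$$
Fix $M$ with $M^2$ equal to this last constant.

By (15) with $p=m$, one has $|D|\le CT^r\zeta$ for small $\zeta$. Since $r\ge2$, this gives $x_2(\delta)\ge(1+T/4)\zeta$ for small $T$. The cone $|x_1|\le Mx_2$ is preserved, and the argument ends as in (a).

(c) Let $\xi=0$. By (14), a held profile satisfies
$$J_m(\mathbf u|x)-J_m(0|x)\ge c\|\mathbf u\|_\infty^2-C\zeta\|\mathbf u\|_\infty^r.$$
For small $\zeta$, the unique minimizer is therefore $\mathbf u=0$. The state stays on the axis $x_1=0$ and grows exponentially until it leaves a fixed neighborhood of the origin. $\square$

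**Remark 1 (The threshold).** The value $2r-1$ is exact as a guarantee for all plants of depth $r$ and all horizons. A particular plant may be stabilized by a smaller exponent.

**Remark 2 (Time optimality for large $m$).** Let $h=0$ and fix a constant update period $\delta$. With $\sigma=\rho(x)/m$, Step 2 of Lemma 3 gives $V^+\le2\lambda^mV$ for every $\delta$, where
$$\lambda\rho(x)\le(\rho(x)-\delta)_++C/m.$$
Taking roots and using the weighted arithmetic–geometric mean inequality gives
$$\rho(x^*(\delta))\le(\rho(x)-\delta)_++C/m .$$
Combine this with (13). From any state covered by Theorem 1(iv), the closed loop satisfies $|x(t)|=O(m^{-1}\log m)$ from the first update instant at or after $\tau$ onward.

## 5 Conclusion

For smooth control-affine plants with a small-time locally controllable homogeneous approximation of depth $r$, and with measurable inputs, multiplying a quadratic stage cost by $t^m$ gives local asymptotic stability at every horizon when $m>2r-1$. The threshold is sharp over this class for each integer $r\ge2$. Larger exponents extend the region of attraction to compact sets that can be steered to the origin in a fixed time shorter than the horizon, independently of the update period. A sufficiently fine zero-order hold preserves these properties when the linearization is controllable, and otherwise preserves them up to a residual proportional to the hold time.
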